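# Overfitting in Markov Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a Metrical Task System with Markov requests can be learned by sampling $N$ requests from each state of the chain and solving the resulting empirical optimality equation. We determine almost exactly how many samples this method needs. On $n$-point metrics of diameter $D$, we show that $N=\widetilde O(nD/\varepsilon+D^2/\varepsilon^2)$ suffices for an $\varepsilon$-optimal policy. Our main result is that this bound is tight for the method, up to a factor $n^{o(1)}$ and logarithms, when the chain may have polynomially many states and $\varepsilon/D$ is below a threshold $n^{-o(1)}$. In the hard instance the empirical solution is unique, and it overfits by running a sum-check protocol on the training data. Halpern iteration learns the same instance if stopped early, and fails if run to convergence. For IID requests we prove a matching lower bound for approximate solutions.

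## 1 Introduction

In a *Metrical Task System (MTS)* [BLS92], a server occupies a point of a metric space $(M,d)$ with $n$ points and diameter $D$. Requests $c_t\colon M\to[0,\infty]$ arrive one at a time. After seeing $c_t$, the server chooses a point $s_t$ and is charged $d(s_{t-1},s_t)+c_t(s_t)$.

Coester and Tudose [CT26] study MTS under *Markov requests*. There is a set $\mathcal X$ of $m$ observable states. From state $x$, the next state and the next request are drawn together from an unknown distribution $\mathcal D_x$, and the induced chain on $\mathcal X$ is irreducible. The case $m=1$ is that of *IID requests*. The aim is to find a policy $\pi$ whose long-run average cost $g(\pi)$ is within $\varepsilon$ of the online optimum $g^*$, which is assumed finite.

We consider their *conditional oracle* model, with $N$ independent samples taken from each $\mathcal D_x$. Their algorithm uses Halpern iteration to approximately solve the optimality equation of the empirical model. Their analysis is by uniform convergence. It shows that when $N=\widetilde O(mnD^2/\varepsilon^2)$, *every* approximate solution gives an $\varepsilon$-optimal policy.

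In this work, we ask how far that guarantee can be improved. The factor $n$ matters most, because $n$ is exponential in the natural parameters of problems such as $k$-server. One might expect it to be an artifact of the proof: for tabular Markov decision processes of bounded diameter, the number of samples per state that the empirical optimum needs grows only logarithmically with the number of states. We show that the factor $m$ can be removed, as can one factor $D/\varepsilon$ in the term involving $n$. The nearly linear dependence on $n$ cannot be removed, even if the empirical equation is solved exactly and has only one solution.

### 1.1 Our results

An *$\eta$-solution* is a value function $u$ that satisfies the empirical optimality equation up to error $\eta$, and $\pi_u$ is its greedy policy (see Section 2). If $\eta=0$, we call $\pi_u$ a *plug-in policy*. Let $\Xi(n)=n^{C_0/\sqrt{\log\log n}}=n^{o(1)}$, where $C_0$ is a sufficiently large absolute constant.

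**Theorem 1 (Lower bound for Markov requests).** Let $n$ be sufficiently large and let $n\le N\le n^2$. There is an instance with at most $n$ points and $n^{O(1)}$ Markov states for which, with probability at least $1-1/n$:

1. the $0$-solution is unique up to adding a constant at each Markov state;
2. every $Dn^{-7}$-solution $u$ satisfies
$$g(\pi_u)-g^*\ \ge\ \frac{Dn}{\Xi(n)\,N}.$$

The second statement covers the plug-in policy and the $k$-th Halpern iterate for every $k\ge 8n^7$.

**Theorem 2 (Upper bound for all solutions).** Let $N\ge2$, $\eta\ge0$, $\delta\in(0,1)$ and $\Lambda=\log(2nmN/\delta)$. On every instance, with probability at least $1-\delta$, all $\eta$-solutions $u$ satisfy
$$g(\pi_u)-g^*\le O(\min\{m,\Lambda\})\cdot\Big(\eta+\frac{Dn\Lambda}{N}+D\sqrt{\frac{\Lambda}{N}}\Big).$$

A two-point example in Section 3 shows that $\Omega(D^2/\varepsilon^2)$ samples are also necessary. That term dominates for $\varepsilon<D/n$. For $D/n\le\varepsilon\le D/(2\Xi(n))$, we can apply Theorem 1 with $N=\lfloor Dn/(2\Xi(n)\varepsilon)\rfloor$.

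So let $\varepsilon\le D/(2\Xi(n))$, and allow chains with up to $n^{C}$ states for a large constant $C$. Then the number of samples per state beyond which plug-in policies are $\varepsilon$-optimal with probability $3/4$ is
$$\frac{nD}{\varepsilon}+\frac{D^2}{\varepsilon^2},$$
up to the factor $\Xi(n)$ and logarithms.

For approximate solutions, a much simpler example matches Theorem 2 up to logarithms, already for $m=1$ and for constant $\varepsilon/D$.

**Theorem 3 (Lower bound for IID requests).** For each $\alpha\in(0,1]$ there is $c_\alpha>0$ with the following property. If $\varepsilon\le c_\alpha D$ and $D/(c_\alpha\varepsilon)\le N\le c_\alpha nD/\varepsilon$, then there is an IID instance on the uniform $n$-point metric where, with probability at least $0.9$, some $\alpha\varepsilon$-solution $u$ has $g(\pi_u)>g^*+\varepsilon$.

These are lower bounds for a learning method, and they do not apply to all learners. A routine stability argument (Claim 12) shows that Halpern iteration needs only $\widetilde O(D^2/\varepsilon^2)$ samples per state if it is stopped after $\Theta(D/\varepsilon)$ steps, as it is in [CT26]. Theorem 1 shows that stopping early is essential. On our instance with $N=n$, the excess cost is at most $Dn^{-1/2+o(1)}$ after $\lceil\sqrt n\rceil$ iterations, and at least $Dn^{-o(1)}$ from iteration $8n^7$ onwards.

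### 1.2 Related work

**Plug-in methods.** For tabular MDPs with a generative model, planning in the empirical model is minimax optimal. This holds in the discounted case [AKY20, ZC26], and in the average-reward case with bounded hitting-time diameter [ZC26]. The diameter cannot in general be replaced by the span of the optimal bias [ZC25]. These analyses rely on different states having independent samples. In MTS, one sampled request is shared by all $n$ server positions, and our results quantify the price of this sharing.

**Exogenous inputs.** Markov MTS is an MDP with exogenous inputs and known controlled dynamics. For such MDPs, suitable algorithms avoid polynomial dependence on the number of controlled states [WSSW24, MSR26]. In particular, Pla et al. [PRAP26] obtain nearly minimax bounds for discounted problems with IID inputs, using variance reduction. Chen et al. [CIM26] analyze empirical dynamic programming asymptotically. To our knowledge, the bound of [CT26] was the best available for arbitrary empirical solutions in Markov MTS.

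**Stochastic convex optimization.** The closest analogues of our results concern empirical risk minimization in dimension $n$. It can fail where stable algorithms succeed [SSSS09]. It can need $\Omega(n)$ samples [Fel16], even when the minimizer is unique [BL26], and its worst-case sample complexity is $\widetilde\Theta(n/\varepsilon+1/\varepsilon^2)$ [CLY24]. From this literature we take the idea of a solution that records which samples were seen. The new difficulty is that a policy must keep returning to the place where it errs, since otherwise the error does not affect its average cost.

**Interactive proofs.** Our construction uses low-degree extensions and the sum-check technique [LFKN92], including the idea of reducing two evaluation claims to one (see [GKR08]). It also verifies a count by Brier's scoring rule [Bri50], as in the rational proofs of Azar and Micali [AM12].

## 2 Preliminaries

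**Optimality equations.** For $v\in\mathbb R^M$, let $\|v\|_{\rm sp}=\max v-\min v$ and
$$B^cv(s)=\min_{s'}\{d(s,s')+c(s')+v(s')\}.$$
For $u=(u_x)_{x\in\mathcal X}$, let $\|u\|=\max_x\|u_x\|_{\rm sp}$. On seeing $(x',c)$, the policy $\pi_u$ moves from $s$ to a minimizer in $B^cu_{x'}(s)$. Ties are broken by any fixed rule.

Set $(\overline Bu)_x=\mathbb E_{(x',c)\sim\mathcal D_x}[B^cu_{x'}]$, and define $\widetilde B$ by averaging over the $N$ samples of $x$ instead. The *empirical chain* leaves $x$ by following one of these samples, chosen uniformly at random. We call $u$ an *$\eta$-solution* if
$$\|u\|\le D\qquad\text{and}\qquad\|\widetilde Bu-u\|\le\eta .$$

We use four facts from [CT26]. Here $p$ is the stationary distribution of the true chain.

* **(F1)** $\|B^cv\|_{\rm sp}\le D$ and $\|B^cv-B^cv'\|_{\rm sp}\le\|v-v'\|_{\rm sp}$. Since $B^c$ ignores points where $c=\infty$, the last span may be taken over the remaining points.
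* **(F2)** There are $u^*$ with $\|u^*\|\le D$ and constants $\lambda^*_x$ such that $(\overline Bu^*)_x=u^*_x+\lambda^*_x$. Moreover, $g^*=\sum_xp_x\lambda_x^*$.
* **(F3)** $g(\pi_u)-g^*\le\|\overline Bu-u\|$ for every $u$.
* **(F4)** The Halpern iterates $u^{(0)}=0$, $u^{(k)}=\frac{k}{k+2}\widetilde Bu^{(k-1)}$ are $\frac{8D}{k+1}$-solutions.

**Overview of techniques.** In both lower bounds, the learned policy looks for an opportunity that appears only on requests from the training set. It pays a fee whenever a fresh request arrives instead. In the empirical model such opportunities are common, while in reality they are rare.

With about $n$ request types, however, a training request reappears fairly often. A single test of whether a request was seen is enough for approximate solutions. Our exact solution needs the server to remain for a very long time in the place it reaches, so we require it to pass many tests in a row. Remembering $L$ tests directly would take about $n^L$ points. The sum-check protocol compresses them into one claim about a polynomial, which takes only $n$ points.

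**Paper organization.** Section 3 proves Theorem 3, Section 4 proves Theorem 1, and Section 5 proves the upper bounds.

## 3 IID requests

*Proof of Theorem 3.* Scale so that all distances are $D=4$. The points are a base $b$ and cells $1,\dots,K$, where $K=n-1$. Let $\gamma=8\varepsilon$ and $\rho=\alpha\varepsilon/16$. Requests are drawn as follows.

* With probability $\rho$ the request is a *reset*, which costs $0$ at $b$ and $\infty$ elsewhere.
* With probability $\gamma$ it is an *offer* of a uniformly random cell $i$. This costs $0$ at $i$, $3/2$ at $b$, and $1$ elsewhere.
* Otherwise it is identically zero.

Suppose the sample has $N_0$ resets and $N_i$ offers of cell $i$. Call $i$ *seen* if $N_i>0$. Taking $c_\alpha$ small makes $\varepsilon N$ large and $\varepsilon N/K$ small. Then, with probability at least $0.9$,
$$N_0\le2\rho N,\qquad \sum_{i\ge1}N_i\le2\gamma N,\qquad\max_{i\ge1}N_i\le2\rho N .$$
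The first two bounds follow from Chernoff's inequality. The third fails with probability at most $K(\gamma N/K)^j/j!\le\gamma N/j!$, where $j=\lceil2\rho N\rceil$.

Let $u$ be $0$ on seen cells, $1$ on unseen cells and $3$ at $b$. The function $B^cu-u$ is zero for the zero request and has span at most $7$ for a reset. For an offer of a seen cell $i$, it is $0$ at $i$ and $1$ everywhere else. Hence
$$\|\widetilde Bu-u\|\le\big(7N_0+\max_{i\ge1}N_i\big)/N\le\alpha\varepsilon .$$

The policy $\pi_u$ leaves a cell only on a reset. It leaves $b$ only when a seen cell is offered, because on any other offer staying has value $4.5$ and moving has value at least $5$. It therefore leaves $b$ at rate at most $2\gamma^2N/K\le\rho$, and spends at least half its time there. This gives $g(\pi_u)\ge\gamma(1-1/K)+\gamma/4$.

Serving every request other than a reset from cell $1$ costs at most $\gamma(1-1/K)+8\rho$ per step. The difference is at least $\gamma/4-8\rho>\varepsilon$. $\square$

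**The two-point example.** Take two points at distance $D$. The request is $(D/2,0)$ with probability $1/2\pm2\varepsilon/D$, and $(0,D/2)$ otherwise, where $\varepsilon\le D/8$. The policy $\pi_u$ moves only if $u$ drops by at least $D/2$. It therefore settles at a point determined by $u$ and the initial position. If $\pi_u$ is $\varepsilon$-optimal, this point reveals the sign of the bias. By the standard coin-testing bound, finding that sign with probability $3/4$ takes $\Omega(D^2/\varepsilon^2)$ samples.

## 4 Markov requests

We first define the chain and a one-player game driven by it. We then solve the game in the empirical chain and realize it as an MTS. Throughout this section, $n$ is sufficiently large.

Let $h=\lceil\sqrt{\log n}\,\rceil$ and $L=\lceil\sqrt{\log\log n}\,\rceil$. Choose a prime $q\in[2h,4h]$ and a set $H\subset\mathbb F_q$ of size $h$. Let $r$ be the largest integer with $q^{r+5h}\le n$, and set
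$$K=h^r,\quad\gamma=\frac{Kn^{-12/L}}{2N},\quad Q=qN,\quad\kappa=\frac1{2Q^2},\quad\rho=\frac\kappa Q,\quad\theta_\ell=8^{-r(L-\ell)} .$$
We have $r=O(\log n/\log\log n)$ and $K\ge4^{-r}q^{r}$. Consequently,
$$\theta_0\ge n^{-O(1/L)},\qquad\gamma N\ge n^{1-O(1/L)},\qquad n^{-6-o(1)}\le\rho\le n^{-3}.\tag{1}$$

### 4.1 The chain

The chain runs in *rounds*, each starting at a state called the *hub*. A round consists of the following independent draws, in this order.

1. With probability $\gamma$, a uniformly random *test* $i\in H^r$. Otherwise $i=\bot$.
2. Uniform elements $\beta_1,\dots,\beta_r\in\mathbb F_q$, one at a time.
3. A uniform *forecast* $t\in\{0,\dots,Q-1\}$.
4. A uniform $\omega\in\{0,\dots,Q-1\}$.
5. A bit that signals a *reset* with probability $\rho$. In either case the chain returns to the hub.

Between draws, the Markov state is the *record* of the outcomes in the current round. The first draw takes one step. For every later draw, the current record is the root of its own complete $N$-ary tree of depth $35$, whose nodes are Markov states. The chain walks down this tree, choosing children uniformly at random. It makes the draw on leaving the leaf, and then forgets its position in the tree. The trees serve only to average out sampling noise.

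A round has $T=1+36(r+3)$ steps. There are at most $n^7$ pairs consisting of a record and an outcome of its draw. The chain is irreducible and has $n^{O(1)}$ states.

Let $N_i$ be the number of hub samples with test $i$, and call $i$ *seen* if $N_i>0$.

**Claim 4 (Typical samples).** With probability at least $1-1/n$:

* (a) $\gamma N/2\le\sum_iN_i\le2\gamma N$, and $N_i<q$ for all $i\in H^r$;
* (b) in the empirical chain started at any record other than the hub, each outcome of the next draw has its true probability up to a factor $1\pm\rho$.

*Proof.* The first part of (a) follows from (1) and Chernoff's inequality. The second part fails with probability at most $K(\gamma N/K)^q\le n^{1-12q/L}\le n^{-11}$.

For (b), fix a record and an outcome. For a node $v$ of the tree, let $X_v$ be the probability that the empirical chain started at $v$ produces this outcome. Its expectation over the samples is the true probability.

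At an internal node, $X_v=\sum_w\hat p_wX_w$, where $\hat p$ is the empirical distribution on the children $w$. The $X_w$ are IID and independent of $\hat p$. Therefore
$$\operatorname{Var}X_v=\mathbb E\Big[\sum_w\hat p_w^2\Big]\operatorname{Var}X_w\le\frac2N\operatorname{Var}X_w .$$
The variance at the root is thus at most $(2/n)^{35}$. Every outcome has probability at least $\rho$, so additive error $\rho^2$ suffices. By Chebyshev's inequality and a union bound, (b) fails with probability at most $n^7\rho^{-4}(2/n)^{35}=O(n^{-3})$. $\square$

From now on we assume (a) and (b). In particular, at most a fraction $n^{-12/L}$ of the tests are seen.

For $i\in H^r$, let $\chi_i\colon\mathbb F_q^r\to\mathbb F_q$ be the polynomial of degree less than $h$ in each variable that is $1$ at $i$ and $0$ on the rest of $H^r$. We regard its values as integers in $\{0,\dots,q-1\}$, and put $\chi_\bot=0$. Define
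$$S(z)=\sum_{i\in H^r}N_i\chi_i(z)\in\{0,\dots,Q-1\},\qquad f(z)=S(z)\bmod q .$$
Then $f$ has degree less than $h$ in each variable. By (a), a test $i$ is seen if and only if $f(i)\ne0$.

A *claim* is a pair $(z,a)\in\mathbb F_q^r\times\mathbb F_q$. It is *true* if $f(z)=a$, and *false* otherwise. The game below does not refer to $S$ or $f$, so it does not depend on the samples.

### 4.2 The game

The player has a *memory*. After each transition of the chain, it makes a legal *move* to a new memory and pays a cost, which may be negative. The memory includes the step number modulo $T$ and has a form appropriate to that step. Unless stated otherwise, the only legal move advances the step number and is free.

The player has a *level* $\ell\in\{0,\dots,L\}$, and holds a claim $(z,a)$ if $\ell\ge1$. A reset forces a free move to level $0$ and clears the rest of the memory.

**Tests.** When a test $i$ is drawn, a player at level $\ell<L$ must immediately choose one of two options.

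* *Quit:* pay the fee $\theta_\ell$, go to level $0$, and wait for the next round.
* *Continue:* choose $a'\in\mathbb F_q\setminus\{0\}$ and merge the new claim $(z',a')=(i,a')$ with the held claim $(z,a)$. At level $0$, we take $(z,a)$ to be a second copy of the new claim.

**Merging.** For $j=1,\dots,r$, the following happens. On arriving at the record from which $\beta_j$ will be drawn, the player chooses univariate polynomials $F,F'$ of degree less than $h$ with $F(z_j)=a$ and $F'(z'_j)=a'$. Once $\beta_j$ is drawn, the claims are updated by
$$z_j,z_j'\leftarrow\beta_j,\qquad a\leftarrow F(\beta_j),\qquad a'\leftarrow F'(\beta_j).$$
At the end, $z=z'$. If $a=a'$, the player goes to level $\ell+1$ holding $(z,a)$. Otherwise it pays a fee of $1$ and goes to level $0$.

During a merge the memory holds only $(\ell,z,F,F')$, because $z'$ can be read from the Markov state. A memory of this form cannot arise in a round without a test. For completeness, we send it to level $0$ for free in that case.

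**Bets.** A player at level $L$ keeps its claim $(z,a)$ until the next reset. If it has no open bet and a forecast $t\equiv a\pmod q$ is drawn, it may immediately accept a *bet*.

Let $I_0=\mathbf 1[\omega<t]$ in the current round. Let $I_1$ and $I_2$ be the values of $\mathbf 1[\omega<N\chi_i(z)]$ in the next two rounds, each using that round's $i$ and $\omega$. The bet consists of the three payments
$$(t/Q)^2-\kappa,\qquad-2I_0I_1,\qquad I_1I_2 .$$
Each payment is made in the step that draws the last random variable appearing in it. The bet closes after the third payment or at a reset. An open bet needs only $O(1)$ bits of memory.

All move costs lie in $[-2,1]$. From level $0$ there is a *free strategy*, which never pays anything: always continue with $a'=1$, use $F=F'\equiv1$, and never bet.

### 4.3 The empirical value of the game

Let $V_x(y)$ be the minimum expected total cost until the next reset, in the *empirical* chain, starting from state $x$ with memory $y$. This is defined also for records that contain unseen tests, since every Markov state has its own samples.

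By Claim 4(b), the expected time until a reset is at most $3T/\rho$ from any state. Hence $V$ is finite and satisfies
$$V_x(y)=\widetilde{\mathbb E}\Big[\mathbf 1[\text{no reset}]\cdot\min_{y'\text{ legal}}\{\mathrm{cost}(y,y')+V_{x'}(y')\}\Big],\tag{2}$$
where $\widetilde{\mathbb E}$ averages over the sampled transitions out of $x$.

**Claim 5 (Bets verify claims).** On arrival at level $L$, the value $V$ is $0$ if the held claim is false, and $-1\pm O(1/Q)$ if it is true. Moreover, $-4\le V\le1$ everywhere.

*Proof.* Suppose first that $\omega$ were exactly uniform and that there were no resets. Then $I_0,I_1,I_2$ would be independent, with $\mathbb EI_0=t/Q$ and
$$\mathbb EI_1=\mathbb EI_2=\sum_i\frac{N_i}N\cdot\frac{N\chi_i(z)}Q=\frac{S(z)}Q .$$
By Claim 4(b), the actual draws and resets change the expected cost of a bet by $O(\rho)$. Conditional on the past at the time of acceptance, this cost is therefore
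$$\frac{(t-S(z))^2}{Q^2}-\kappa\pm O(\rho).$$
This is positive if $t\neq S(z)$, and equals $-\kappa(1\pm O(1/Q))$ if $t=S(z)$. The forecast $S(z)$ may be accepted exactly when the claim is true. So a false claim has value $0$.

Now let the claim be true. The expected number of forecasts before the reset is $R=(1\pm O(\rho))/\rho$. Each equals $S(z)$ with conditional probability $(1\pm\rho)/Q$. Thus no strategy makes more than $(1+\rho)R/Q$ profitable bets in expectation.

A bet blocks at most two later forecasts. If the player accepts $S(z)$ whenever possible, its expected number $A$ of bets therefore satisfies $A\ge(1-\rho)(R-2A)/Q$. The two bounds show that the value is
$$-(1\pm O(1/Q))\frac{\kappa}{Q\rho}=-1\pm O(1/Q).$$

From an arbitrary position, the same count shows that new bets gain at most $1+o(1)$ in expectation. An open bet gains at most $2$. Hence $V\ge-4$. Finally, after paying at most $1$, the player can either follow the free strategy or stay idle at level $L$. Hence $V\le1$. $\square$

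**Claim 6 (Quitting on unseen tests).** Suppose that the player is at level $\ell<L$ and an unseen test is drawn. Then $\mathrm{cost}+V$ is smaller for quitting than for any continuing move, by at least $\theta_0/2$.

*Proof.* Let $\epsilon_1=O(1/Q)$ bound the error in Claim 5, and put $U=V+1+\epsilon_1$. Below level $L$, the function $U$ is the optimal value of a game that stops at a reset or on arrival at level $L$. Its running costs are the nonnegative fees. Its final payment lies in $[0,2\epsilon_1]$ on arrival with a true claim, and in $[1,2]$ otherwise. In particular, $U\ge0$.

*Completeness.* Consider a player waiting at level $0$. Every later test in the empirical chain is seen. The player can therefore always continue with $a'=f(i)\neq0$, and choose $F,F'$ to be the restrictions of $f$ to the lines through $z,z'$ in direction $j$. All its claims are then true, and it pays no fees.

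Reaching level $L$ takes $O(L/\gamma)$ rounds in expectation, so a reset intervenes with probability $O(\rho L/\gamma)$. By (1), a player waiting at level $0$ has $U=O(1/n)$.

*Soundness.* We prove two statements by downward induction on $\ell$.

* (i) A player at level $\ell\ge1$ that holds a false claim and is not merging has $U\ge\theta_\ell$. For $\ell=L$ we assert this only on arrival.
* (ii) A player that starts a merge at level $\ell<L$ with at least one false claim has $U\ge2\theta_\ell$.

Statement (i) holds for $\ell=L$, since $\theta_L=1$. Assume (i) for $\ell+1$, and follow a false claim through the merge. The polynomial chosen for it differs from the corresponding restriction of $f$, so the two agree on fewer than $h\le q/2$ points. The claim therefore remains false after each draw with probability at least $(1-\rho)/2\ge1/4$.

If it is still false at the end, the player either pays the fee $1$ or reaches level $\ell+1$ with a false claim. Thus $U\ge4^{-r}\theta_{\ell+1}\ge2\theta_\ell$, which is (ii). A waiting player at level $\ell$ is eventually reset, quits, or starts a merge. If its claim is false, each of these costs at least $\theta_\ell$. This gives (i).

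For an unseen test we have $f(i)=0\ne a'$, so the new claim is false. In terms of $\mathrm{cost}+U$, continuing gives at least $2\theta_\ell$, while quitting gives at most $\theta_\ell+O(1/n)$. The claim follows from (1). $\square$

### 4.4 From the game to a task system

Let $M$ be the set of moves $(y,y')$ that are legal for some transition. Two points of the form $(y,y')$ and $(y',y'')$ are at distance $20$. All other pairs of distinct points are at distance $D=40$. This is a metric, and any other diameter is obtained by scaling.

The request attached to a transition of the chain is
$$c(y,y')=\begin{cases}2+\mathrm{cost}(y,y')&\text{if the move is legal for this transition,}\\ \infty&\text{otherwise.}\end{cases}$$

At each step there are $O(Lq^{r+2h})$ memories. Each has $O(q^{2h+1})$ possible successors, except for level $0$ at the hub, which has $O(Kq^{2h})$. Therefore
$$|M|=O(TLq^{r+4h+1})\le q^{r+5h}\le n .$$

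A server that follows a strategy of the game pays $22$ per step plus the cost of the game. The free strategy shows that
$$g^*\le22.\tag{3}$$

Let $M_x\subset M$ consist of the moves $(y,y')$ in which $y'$ has the step number of $x$. Every request leading to $x$ is infinite outside $M_x$.

**Claim 7 (Structure of empirical solutions).** The $0$-solution is unique up to a constant at each $x$. For every $Dn^{-7}$-solution $u$, the policy $\pi_u$ follows a legal strategy of the game after its first step. This strategy quits on every unseen test drawn while it is below level $L$.

*Proof.* Define $\hat u_x(y,y')=V_x(y')$ on $M_x$. These values determine $\widetilde B\hat u$.

Let the server be at a point $s\in M_x$ that ends in memory $y$. We have $\mathrm{cost}+V\in[-6,5]$, and every memory has a legal move. So in $B^c\hat u_{x'}(s)$, the best point at distance $20$ beats all points at distance $40$ by at least $9$. The points at distance $20$ with finite cost are exactly the legal moves from $y$. Hence
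$$B^c\hat u_{x'}(s)=22+\min_{y'\text{ legal}}\{\mathrm{cost}(y,y')+V_{x'}(y')\}.$$

For a reset, the right side does not depend on $s$. By (2), $(\widetilde B\hat u)_x-\hat u_x$ is therefore a constant $\lambda_x$ on $M_x$. Setting $\hat u_x=(\widetilde B\hat u)_x-\lambda_x$ on the rest of $M$ gives a $0$-solution.

Let $u$ be an $\eta$-solution, and let $e(x)$ be the span of $u_x-\hat u_x$ on $M_x$. The points allowed by a reset all end in the same memory. So $(\widetilde Bu)_{\rm hub}$ and $\hat u_{\rm hub}$ are constant on these points, and $u_{\rm hub}-\hat u_{\rm hub}$ has span at most $\eta$ on them. Now (F1) gives
$$e(x)\le2\eta+\widetilde{\mathbb E}\big[\mathbf 1[\text{no reset}]\,e(x')\big].$$
Iterating until the reset yields $e(x)\le6T\eta/\rho$.

If $\eta=0$, then $u_x-\hat u_x$ is constant on $M_x$. The optimality equation makes it constant on all of $M$. If $\eta=Dn^{-7}$, then $e(x)\le n^{-1+o(1)}$ by (1). This is smaller than both the margin $9$ above and the margin $\theta_0/2$ of Claim 6. $\square$

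*Proof of Theorem 1.* By Claims 4 and 7, it remains to evaluate $\pi_u$ in the *true* chain. Resets divide time into IID cycles, with $1/\rho$ rounds each in expectation.

The player reaches level $L$ only if $L$ consecutive tests are seen. Each test is seen independently with probability at most $n^{-12/L}$, and a cycle has at most $1/\rho$ tests in expectation. A cycle therefore reaches level $L$ with probability at most $n^{-12}/\rho\le n^{-5}$. If it does, its expected number of remaining rounds is again $1/\rho$. So the long-run fraction of rounds that involve level $L$ is at most $n^{-5}$.

Negative costs occur only in these rounds, and total at least $-3$ in each. In a round that starts below level $L$, an unseen test arrives with probability at least $\gamma/2$, and the player then pays at least $\theta_0$. Using (3), (1) and $N\le n^2$,
$$g(\pi_u)-g^*\ge\frac1T\Big((1-n^{-5})\frac{\gamma\theta_0}2-3n^{-5}\Big)\ge\frac{Dn^{1-O(1/L)}}N .$$
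The statement about Halpern iterates follows from (F4). $\square$

## 5 Upper bounds

### 5.1 All solutions

The proof of Theorem 2 has two parts. First, we bound the variance of the estimation error in terms of a quantity that also controls the excess cost. This replaces $\sqrt{n/N}$ by $n/N$. Second, we discretize $u$ only on the frequently visited Markov states, which removes the factor $m$. The second part adapts the leave-one-out idea of [AKY20] to sets of states.

Fix $u^*$ from (F2), and let $\zeta=C_1D\sqrt{\Lambda/N}$ for a large constant $C_1$. Apply Hoeffding's inequality to the differences $B^cu^*_{x'}(s)-B^cu^*_{x'}(t)\in[-D,D]$, for all $x,s,t$. With probability at least $1-\delta/2$,
$$\|\widetilde Bu^*-u^*\|\le\zeta.\tag{4}$$

Let $\|u\|\le D$ and $w=u-u^*$. For a triple $\sigma=(x,s,t)\in\mathcal X\times M^2$ and a pair $(x',c)$, put
$$W(\sigma)=w_x(s)-w_x(t),\qquad\Phi=B^cu_{x'}-B^cu^*_{x'},\qquad Y=\Phi(s)-\Phi(t)-W(\sigma).$$
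Then $|W|\le2D$ and $|Y|\le4D$. Let $\overline Y(\sigma)$ and $\overline{Y^2}(\sigma)$ be the first two moments of $Y$ under $\mathcal D_x$. Let $\widetilde Y(\sigma)$ be its average over the samples of $x$. Define
$$Z_x(u)=\max_{s,t}\Big\{|\overline Y(\sigma)-\widetilde Y(\sigma)|-\frac{\overline{Y^2}(\sigma)}{48D}\Big\}.$$
We have $Z_x(u)\le8D$, and taking $s=t$ shows that $Z_x(u)\ge0$.

**Claim 8 (Bounding the excess cost).** If (4) holds, then every $\eta$-solution $u$ satisfies
$$g(\pi_u)-g^*\le2\Big(\eta+\zeta+\sum_xp_xZ_x(u)\Big).$$

*Proof.* Run two servers on the same true requests, one at $s$ following $\pi_u$ and one at $t$ following $\pi_{u^*}$. The triples $\sigma$ form a finite Markov chain. Let $\nu$ be the Cesàro limit of their laws. It is stationary, and its marginal on $\mathcal X$ is $p$.

Draw $\sigma\sim\nu$ and take one step to $\sigma'=(x',s',t')$. Write $W=W(\sigma)$, $W'=W(\sigma')$ and $R=\mathbb E|\overline Y(\sigma)|$. Let
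$$\Delta=d(s,s')+c(s')+u^*_{x'}(s')-B^cu^*_{x'}(s)\ge0 .$$
By (F2) and stationarity, $g(\pi_u)-g^*=\mathbb E\Delta$.

The definitions of the two policies give $\Phi(s)=w_{x'}(s')+\Delta$ and $\Phi(t)\le w_{x'}(t')$. Hence $A=\Phi(s)-\Phi(t)-W'$ satisfies $\Delta\le A\le4D$, and $Y=W'-W+A$. It follows that
$$g(\pi_u)-g^*\le\mathbb EA=\mathbb EY\le R .$$
Using stationarity again,
$$\mathbb E(W'-W)^2=2\,\mathbb E[W(W-W')]=2\,\mathbb E[W(A-\overline Y(\sigma))]\le8DR .$$
Therefore $\mathbb EY^2\le2\,\mathbb E(W'-W)^2+2\,\mathbb EA^2\le24DR$.

Since $u$ is an $\eta$-solution, (4) gives $|\widetilde Y|\le\eta+\zeta$. So
$$R\le\eta+\zeta+\sum_xp_xZ_x(u)+\frac{\mathbb EY^2}{48D}.$$
The last term is at most $R/2$, and rearranging proves the claim. $\square$

**Claim 9 (A fixed value function).** If $v$ is fixed and $\|v\|\le D$, then $\mathbb E\exp\big(NZ_x(v)/(48D)\big)\le2n^2$.

*Proof.* For $\mu=\pm1/(48D)$ we have $|\mu Y|\le1$. Hence
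$$\mathbb Ee^{\mu Y}\le1+\mu\overline Y+\mu^2\overline{Y^2}\le\exp(\mu\overline Y+\mu^2\overline{Y^2}).$$
Independence of the samples gives $\mathbb E\exp\big(N\mu(\widetilde Y-\overline Y)-N\mu^2\overline{Y^2}\big)\le1$. Sum over $s$, $t$ and the two signs. $\square$

Let $P$ and $\widetilde P$ be the transition matrices of the true and empirical chains. For a nonempty set $G\subseteq\mathcal X$, let $\tau_G(x)$ be the expected time for the true chain to reach $G$ from $x$, so that $\tau_G=0$ on $G$. Define
$$\psi_G=\min\{2D,\ 2(\eta+\zeta)\tau_G\}.$$
This function does not depend on the samples.

**Claim 10 (A net that ignores the samples of $G$).** There is a family $\mathcal N_G$ of at most $N^{n|G|}$ functions $v$ with $\|v\|\le D$, depending only on the samples of states outside $G$, with the following property. If $\widetilde P\psi_G\le P\psi_G+\zeta$, then for every $\eta$-solution $u$ there is $v\in\mathcal N_G$ with
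$$\sum_{x\in G}p_x|Z_x(u)-Z_x(v)|=O(\eta+\zeta).$$

*Proof.* Normalize all functions so that $\min u_x=0$. Partition $[0,D]^{G\times M}$ into $N^{n|G|}$ cubes of side $D/N$. For each cube, select one $v$, if any exists, such that:

* $\|v\|\le D$, and the restriction of $v$ to $G$ lies in the cube;
* $\|(\widetilde Bv)_x-v_x\|_{\rm sp}\le\eta$ for every $x\notin G$.

These conditions do not involve the samples of $G$.

An $\eta$-solution $u$ satisfies the conditions for its own cube. Let $v$ be the function selected for that cube, and let $e(x)=\|u_x-v_x\|_{\rm sp}$. Then $e\le2D$ everywhere and $e\le2D/N$ on $G$. Outside $G$, (F1) gives $e\le2\eta+\widetilde Pe$.

We show that $e\le\psi_G+2D/N$. If not, a maximizer $x$ of $e-\psi_G$ has $x\notin G$ and $\psi_G(x)<2D$. Since $P\tau_G=\tau_G-1$ outside $G$,
$$\widetilde P\psi_G(x)\le P\psi_G(x)+\zeta\le\psi_G(x)-2\eta-\zeta .$$
Hence $(e-\psi_G)(x)\le\widetilde P(e-\psi_G)(x)-\zeta$, contradicting maximality.

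Replacing $u$ by $v$ changes $Y$ by at most $e(x)+e(x')$, and changes $Y^2$ by at most $8D$ times that. So for $x\in G$,
$$|Z_x(u)-Z_x(v)|\le3e(x)+2Pe(x)+\widetilde Pe(x)\le3P\psi_G(x)+\zeta+12D/N .$$
Stationarity gives $\sum_xp_x(P\tau_G-\tau_G)(x)=0$. This is Kac's identity $\sum_{x\in G}p_xP\tau_G(x)=1-p(G)$, and it implies $\sum_{x\in G}p_xP\psi_G(x)\le2(\eta+\zeta)$. As $D/N\le\zeta$, the claim follows. $\square$

Let $J=\lceil\log_2(mN)\rceil$. For $1\le j\le J$, let $\mathcal X_j=\{x:2^{-j}<p_x\le2^{1-j}\}$.

**Claim 11 (States of comparable frequency).** For each $j$, with probability at least $1-\delta/(2J)$, every $\eta$-solution $u$ satisfies
$$\sum_{x\in\mathcal X_j}p_xZ_x(u)=O(\eta+\zeta+Dn\Lambda/N).$$

*Proof.* Assume $\mathcal X_j\neq\emptyset$. Let $G=\{x:p_x>2^{-j}\}$, so that $|G|\le2^j$. By Hoeffding's inequality, $\widetilde P\psi_G\le P\psi_G+\zeta$ holds with probability at least $1-\delta/(4J)$.

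Condition on the samples outside $G$, which fixes $\mathcal N_G$. For each $v\in\mathcal N_G$, the variables $Z_x(v)$ with $x\in\mathcal X_j$ are independent. By Claim 9, Markov's inequality and a union bound, with probability at least $1-\delta/(4J)$ all $v\in\mathcal N_G$ satisfy
$$\sum_{x\in\mathcal X_j}Z_x(v)\le\frac{48D}N\Big(|G|\log(2n^2)+n|G|\log N+\log\frac{4J}\delta\Big).$$
Since $Z_x\ge0$ and $p_x\le2^{1-j}$ on $\mathcal X_j$, this gives $\sum_{x\in\mathcal X_j}p_xZ_x(v)=O(Dn\Lambda/N)$. Claim 10 transfers the bound to $u$. $\square$

*Proof of Theorem 2.* At most $\min\{m,J\}$ of the sets $\mathcal X_j$ are nonempty, and $J=O(\Lambda)$. The states in none of these sets have total stationary mass at most $1/N$. They contribute at most $8D/N$ to $\sum_xp_xZ_x(u)$. Sum Claim 11 over $j$, and apply (4) and Claim 8. $\square$

### 5.2 Early stopping

For comparison, we record a direct consequence of the following theorem of Bousquet, Klochkov and Zhivotovskiy [BKZ20]. Suppose a learner receives $N$ IID samples and its loss lies in $[0,b]$. Suppose also that replacing one sample changes its loss on any input by at most $\beta$. Then, with probability at least $1-\delta$, its empirical and expected losses differ by
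$$O\Big(\beta\log N\log(2/\delta)+b\sqrt{\log(2/\delta)/N}\Big).$$

**Claim 12 (Early iterates generalize).** For each $k\ge1$, with probability at least $1-\delta$,
$$g(\pi_{u^{(k)}})-g^*=O\Big(\frac Dk+\frac{Dk\Lambda\log N}N+D\sqrt{\frac\Lambda N}\Big).$$

*Proof.* By (F1), replacing one sample changes $\widetilde Bv$ by at most $2D/N$ in $\|\cdot\|$, for every $v$. Since $\widetilde B$ is non-expansive, it changes $u^{(k)}$ by at most $2Dk/N$.

Fix $x,s,t$, and condition on the samples of the states other than $x$. Apply the theorem above to the loss
$$(x',c)\mapsto D+B^cu^{(k)}_{x'}(s)-B^cu^{(k)}_{x'}(t),$$
with $b=2D$ and $\beta=2Dk/N$. A union bound over $x,s,t$ shows that $\|\overline Bu^{(k)}-\widetilde Bu^{(k)}\|$ is bounded by the last two terms of the claim. Conclude with (F3) and (F4). $\square$

## 6 Limitations and conclusion

With polynomially many Markov states and $\varepsilon\le D/(2\Xi(n))$, solving the empirical optimality equation takes $nD/\varepsilon+D^2/\varepsilon^2$ samples per state, up to $\Xi(n)$ and logarithms. Any guarantee in this setting with dependence $n^{1-\Omega(1)}$, for example at accuracy $\varepsilon=D/(2\Xi(n))$, must use more about the learned value function than a small empirical residual.

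Theorem 1 has three limitations. The number of Markov states is a polynomial of high degree. The proof uses conditional oracles to sample rarely visited states, so it does not cover the stationary oracle or observed trajectories of [CT26]. The loss $\Xi(n)$ also means that it says nothing when $\varepsilon/D$ is constant.

The main question left open is whether exact solutions need $n^{1-o(1)}$ samples under IID requests. Our merging step keeps one of its two claims in the Markov state, and with IID requests that storage is not available.
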